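# On counting the populations which exactly satisfy a causal network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The counting argument for filling in missing conditional probabilities by maximum entropy says that almost all large populations which approximately satisfy the constraints are close to a maximum entropy solution. We ask what becomes of this when the population must satisfy a causal network exactly, independences included.

For networks with two-valued vertices and rational known values, we show that such populations exist only in sizes divisible by a certain integer $d$, and that the conclusion survives for almost all multiples of $d$. The exceptions are governed by the chromatic number $\chi$ of a graph formed from the missing values. For any fixed accuracy there are finitely many if $\chi=1$, and otherwise $O(X(\log\log X)^{\chi-2}/\log X)$ up to $X$.

Provided that the maximum entropy solutions avoid an explicit finite set of rational values, and the accuracy is fine enough, there are infinitely many exceptions whenever $\chi>1$. Under the same conditions the bound is attained on a class of networks in which every chromatic number occurs. For inverted trees we find the order of the number of exceptions without the first proviso. Finally, when the missing values are those of two or more roots and the maxima are irrational and non-degenerate, we determine the rate of concentration for almost all sizes, to within logarithmic factors.

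**Keywords:** Missing Information, Causal Networks, Maximum Entropy, Entropy Concentration, Chromatic Number.

## 1 Introduction

In [12] Paris weighs three justifications for filling in the missing values of a causal network by maximum entropy (hereafter *maxent*). The one he takes most seriously is the counting argument of Jaynes [10], in the form given by Paris and Vencovská [13]: among the populations of large size $N$ whose frequencies approximately satisfy the constraints, almost all are close to the maxent solution. One of his objections concerns the word 'approximately', since tightening the tolerance generally discards most of the populations which were being counted. It is natural then to ask what happens when there is no tolerance at all.

For linear constraints the answer is known. Concentration holds along the sizes for which the constraints can be met, see Grünwald [8], and Oikonomou and Grünwald [11] give explicit bounds with tolerances. Grove, Halpern and Koller [7] allow polynomial constraints but keep a tolerance, partly in order to avoid questions of divisibility. Grendár [6] studies concentration on non-convex sets with several maximizers. The first sign that independence constraints behave differently is an observation of Eisenberg and Ghosh [5], see also [1]: a space of $N$ equally likely points carries $r$ mutually independent non-trivial events only if $N$ has at least $r$ prime factors, counted with multiplicity. As far as we know the corresponding question for causal networks has not been considered.

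Our first aim is to show that, for two-valued vertices and rational known values, the counting argument needs no tolerance for almost all feasible $N$, whatever the graph. The obstacle is that every missing value needs a denominator, and these denominators must all fit into $N$. It turns out that some missing values can be given denominators at no cost, while the others can share factors of $N$ according to a graph colouring. For example, if the graph has one root and no values are known then every large $N$ will do, primes included, however many conditional independences the graph imposes.

We then show that the colouring is a real obstruction, under hypotheses given in Theorem 3, and describe what replaces maxent in a network with no known values when $N$ is a product of a few large primes. After that we treat all inverted trees. In the last section we find the rate of concentration for a class of networks which includes Paris's example of non-uniqueness.

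## 2 Background and Notation

We largely follow [12]. The vertices are propositional variables $p_1,\dots,p_n$, edges go from lower to higher indices, and a *root* is a vertex without parents. An *entry* at $p_i$ is a pair $e=(i,\pi)$, where $\pi=\pi_e$ is a conjunction of literals, one for each parent of $p_i$. For a root $\pi$ is a tautology. A *network* $K$ consists of the graph together with rational values in $[0,1]$ for some of the entries, to be read as $w(p_i|\pi)$. These entries are *known*, and the set of *missing* entries is denoted by $M$.

A *completion* is a point $x\in[0,1]^M$. It is *extreme* if it lies in $\{0,1\}^M$. An atom $\alpha=\pm p_1\wedge\dots\wedge\pm p_n$ *uses* $e=(i,\pi)$ if $\alpha\models\pi$, so it uses one entry at each vertex. Let $M(\alpha)$ be the set of missing entries which it uses. For $e=(i,\pi)\in M(\alpha)$ put $x_e(\alpha)=x_e$ if $\alpha\models p_i$, and $x_e(\alpha)=1-x_e$ otherwise. The completion determines the probability function

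$$w_x(\alpha)=c(\alpha)\prod_{e\in M(\alpha)}x_e(\alpha),\tag{1}$$

where $c(\alpha)$ is the product of the corresponding factors for the known entries. Notice that $w_x(\pi_e)$ depends only on the entries at vertices earlier than that of $e$. We call an atom *possible* if $c(\alpha)\neq0$, and a sentence possible if some possible atom satisfies it.

The set $V(K)$ of all the $w_x$ is the solution set of the independence constraints and the known values. It is compact. We write $ME(K)$ for the set of its members which maximize the entropy $E(w)=-\sum_\alpha w(\alpha)\log w(\alpha)$. The distance between two probability functions is their largest difference on an atom.

A *population* of size $N$ is a sequence of $N$ atoms, and it is *exact* if its frequency function belongs to $V(K)$. We apply words such as 'entropy' and 'distance' to a population by way of this function. The frequency functions of exact populations form the set

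$$V_N=\{w\in V(K)\mid Nw(\alpha)\in\mathbb Z\text{ for all }\alpha\}.$$

Each of them is $w_x$ for some rational $x$, since an entry whose condition has probability zero may be given the value $0$.

For $0<\varepsilon<1$ we say that $N$ is *$\varepsilon$-good* if exact populations of size $N$ exist and all but a proportion $\varepsilon$ of them are within $\varepsilon$ of $ME(K)$. The following is the usual counting argument.

**The Concentration Property** *Suppose that $V_N\ne\emptyset$ and let $E_N$ be the largest entropy of a member of $V_N$. Then all but a proportion $1/(N+1)$ of the exact populations of size $N$ have entropy at least*

$$E_N-(2^{n+1}+1)\frac{\log(N+1)}{N}.$$

**Proof.** Put $J=2^n$. There are at most $(N+1)^J$ frequency functions, and the number of populations with frequency function $w$ lies between $(N+1)^{-J}e^{NE(w)}$ and $e^{NE(w)}$ ([3], Theorems 11.1.1 and 11.1.3). So there are at least $(N+1)^{-J}e^{NE_N}$ exact populations, and at most $(N+1)^{-J-1}e^{NE_N}$ of them fall below the bound. ■

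By compactness it follows that for each $\varepsilon$ there is a $\delta>0$ such that any sufficiently large $N$ is $\varepsilon$-good as soon as $V_N$ has one member within $\delta$ of $ME(K)$. Our problem is therefore to locate $V_N$.

For this we need some arithmetic notation. We write $v_\ell$ for the exponent of the prime $\ell$ in a rational number, with $v_\ell(0)=\infty$. The *denominator* of a rational valued probability function is the least common denominator of its values. Let

- $d=d(K)$ be the greatest common divisor of the denominators of the $w_z$ for $z$ extreme;
- $B=B(K)$ be the product of $a(q-a)q$ over the known entries whose value, in lowest terms, is $a/q$ with $0<a<q$.

For possible $\alpha$ both the numerator and the denominator of $c(\alpha)$ divide $B$. For extreme $z$ each $w_z(\alpha)$ is $0$ or $c(\alpha)$, so the denominator of $w_z$ divides $B$. In particular $d\mid B$. Put

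$$Q_k(N)=\max\{\min(N_1,\dots,N_k)\mid N=N_1\cdots N_k,\ N_j\in\mathbb N\},$$

so that $Q_k(N)$ is large just when $N$ is a product of $k$ large factors.

Finally, call a missing entry $e$ *unavoidable* if $w_x(\pi_e)>0$ for every completion $x$, and *avoidable* otherwise. Let $\Gamma(K)$ be the graph on the unavoidable entries in which distinct $e,e'$ are adjacent when $\pi_e\wedge\pi_{e'}$ is possible. Let $\chi=\chi(K)$ be its chromatic number, taken to be $1$ if it has no vertices.

## Constructing exact populations

**Theorem 1** *For every network $K$ and every $\delta>0$ there is a $T$ such that, if $d\mid N$ and $Q_\chi(N)\ge T$, then every member of $V(K)$ is within $\delta$ of a member of $V_N$.*

**Proof.** We may assume that $M\neq\emptyset$ and $\delta\le1$. Since $x\mapsto w_x$ is uniformly continuous, it is enough to show that for every completion $y$ there is a completion $x$ with $w_x\in V_N$ and $|x_e-y_e|\le\delta$ for all $e$.

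We first select some extreme completions. For each prime $\ell\mid B$ choose an extreme $z^\ell$ such that $\ell$ occurs in the denominator of $w_{z^\ell}$ with exponent $v_\ell(d)$. For each avoidable $f$ choose an extreme $z^f$ with $w_{z^f}(\pi_f)=0$. This can be done because $w_x(\pi_f)$ is affine in each coordinate of $x$, and so attains its minimum at an extreme completion.

Next we attach distinct primes $\lambda_f\nmid B$ to the avoidable entries. For any missing entry $e$ write

$$R_e=B\prod_g\lambda_g,$$

where $g$ runs over the avoidable entries at vertices later than that of $e$. Working from the last vertex back to the first, we can choose the primes so that $\lambda_f\ge R_f/\delta$. None of these choices depends on $N$. Put $T=d\max_eR_e/\delta$.

Now suppose that $d\mid N$ and $N=N_1\cdots N_\chi$ with all $N_j\ge T$. Distributing the prime factors of $d$ among the $N_j$ gives

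$$N=d\,m_1\cdots m_\chi,\qquad m_j\ge T/d.$$

Fix a proper colouring of $\Gamma(K)$ with $\chi$ colours. Put $D_e=m_j$ if $e$ is unavoidable and has colour $j$, and $D_e=\lambda_e$ if $e$ is avoidable. In both cases $D_e\ge R_e/\delta$. We take $x_e=a_e/D_e$, where the integer $a_e$ satisfies

$$a_e\equiv z^\ell_eD_e\pmod{\ell^{v_\ell(B)}}\quad\text{for each prime }\ell\mid B,\tag{2}$$

$$a_e\equiv z^g_eD_e\pmod{\lambda_g}\quad\text{for each avoidable }g\text{ at a later vertex}.\tag{3}$$

By the Chinese Remainder Theorem these conditions define one residue class modulo $R_e$. We may therefore also arrange that $0\le a_e\le D_e$ and $|x_e-y_e|\le R_e/D_e\le\delta$.

It remains to show that $Nw_x(\alpha)$ is an integer for each possible atom $\alpha$. For $e\in M(\alpha)$ let $A_e=D_ex_e(\alpha)$, which is $a_e$ or $D_e-a_e$. By (2), if $z^\ell_e(\alpha)=0$ then $\ell^{v_\ell(B)}\mid A_e$. By (3), if $g$ is at a later vertex and $z^g_e(\alpha)=0$ then $\lambda_g\mid A_e$. From (1),

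$$Nw_x(\alpha)=\frac{m_1\cdots m_\chi}{\prod_{e\in M(\alpha)\text{ unavoidable}}D_e}\;\cdot\;\frac{d\,c(\alpha)\prod_{e\in M(\alpha)}A_e}{\prod_{f\in M(\alpha)\text{ avoidable}}\lambda_f}.\tag{4}$$

The unavoidable entries used by $\alpha$ are pairwise adjacent, so they have different colours and the first factor is an integer. The only primes which could occur in the denominator of the second factor are the displayed $\lambda_f$ and the divisors of $B$.

Consider such a $\lambda_f$. The conjunction of the literals of $\alpha$ which precede the vertex of $f$ implies $\pi_f$, so it has probability zero under $w_{z^f}$. This probability is a product in which the known factors are non-zero. Hence $z^f_e(\alpha)=0$ for some $e\in M(\alpha)$ at an earlier vertex, and $\lambda_f\mid A_e$.

Now consider a prime $\ell\mid B$. If $z_e^\ell(\alpha)=1$ for all $e\in M(\alpha)$ then $c(\alpha)=w_{z^\ell}(\alpha)$, and so $v_\ell(d\,c(\alpha))\ge0$. Otherwise some $A_e$ is divisible by $\ell^{v_\ell(B)}$, which cancels any power of $\ell$ in the denominator of $c(\alpha)$. Thus the second factor in (4) is an integer too. ■

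Let $U_\varepsilon(X)$ be the number of multiples of $d$ up to $X$ which are not $\varepsilon$-good. We shall see in the next section that other sizes admit no exact populations. For $k\ge2$ put

$$F_k(X)=\frac{X(\log\log X)^{k-2}}{\log X}.$$

We shall use Landau's theorem ([9], Theorem 437, together with the Prime Number Theorem). It says that the number of integers up to $X$ with exactly $k-1$ prime factors is asymptotic to $F_k(X)/(k-2)!$, whether or not the factors are required to be distinct. The same asymptotic holds if they must all exceed a fixed bound, since by the theorem for $k-1$ (trivially, if $k=2$) the excluded integers are of lower order.

**Corollary 2** *For every network and every $\varepsilon$, $U_\varepsilon(X)$ is bounded if $\chi=1$, and is $O(F_\chi(X))$ if $\chi\ge2$. In particular almost all multiples of $d$ are $\varepsilon$-good.*

**Proof.** By Theorem 1 and Concentration it is enough to count the $N\le X$ with $Q_\chi(N)<T$, for a fixed $T\ge2$. If $\chi=1$ this just says that $N<T$.

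Otherwise write $N=sm$, where the prime factors of $s$ are below $T$ and those of $m$ are not. Then $m$ has at most $\chi-1$ prime factors. Also $s<T^{2\chi}$. For if not we could remove from $s$, one after another, $\chi-1$ factors lying in $[T,T^2)$ and still leave a factor of at least $T$. The bound now follows from Landau's theorem. ■

Nothing like this holds for polynomial constraints in general. By Fermat's theorem for fourth powers, both variables are constant in any population which exactly satisfies $w(p_1)^4+w(p_2)^4=1$, although this constraint has solutions of positive entropy.

## Sizes at which concentration fails

Call a set $S$ of missing entries *inseparable* if, for every completion $y$, the conjunction of the $\pi_e$ over those $e\in S$ with $0<y_e<1$ has positive probability under $w_y$. Subsets of inseparable sets are inseparable, and $\{e\}$ is inseparable just when $e$ is unavoidable.

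**The Divisibility Property** *Let $x$ be a rational completion with $w_x\in V_N$, and let $q_e$ be the denominator of $x_e$ in lowest terms. Then $d\mid N$, and $\prod_{e\in S}q_e$ divides $BN$ for every inseparable set $S$.*

**Proof.** Fix a prime $\ell$ and define a completion $y$ as follows. If $\ell\mid q_e$ put $y_e=1/2$. In this case $x_e$ and $1-x_e$ both have exponent $-v_\ell(q_e)$. If $\ell\nmid q_e$ then at least one of them has exponent $0$. Put $y_e=1$ if $x_e$ does, and $y_e=0$ otherwise.

If $w_y(\alpha)>0$ then $\alpha$ is possible and $v_\ell(x_e(\alpha))=-v_\ell(q_e)$ for all $e\in M(\alpha)$. Since $Nw_x(\alpha)$ is an integer, (1) gives

$$\sum_{e\in M(\alpha)}v_\ell(q_e)\le v_\ell(N)+v_\ell(c(\alpha)).\tag{5}$$

Let $z$ be the extreme completion obtained from $y$ by replacing each $1/2$ by $0$. If $w_z(\alpha)>0$ then $w_y(\alpha)>0$ and $w_z(\alpha)=c(\alpha)$, so $v_\ell(Nw_z(\alpha))\ge0$ by (5). Hence $v_\ell(N)\ge v_\ell(d)$.

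If $S$ is inseparable then some $\alpha$ with $w_y(\alpha)>0$ uses every $e\in S$ for which $\ell\mid q_e$. Then (5) gives $\sum_{e\in S}v_\ell(q_e)\le v_\ell(BN)$. As $\ell$ was arbitrary both claims follow. ■

If $S$ is inseparable and has $r\geq 1$ members, then the product of the numbers $q_e/\gcd(q_e,B)$, $e\in S$, divides $N$. Consequently

$$\min_{e\in S}q_e\le B\,Q_r(N).\tag{6}$$

This gives a converse to Theorem 1 whenever there is an inseparable set of $\chi$ entries. In that case the sets $V_{N_t}$ become dense in $V(K)$ *if and only if* $d\mid N_t$ for all large $t$ and $Q_\chi(N_t)\to\infty$. To see the necessity, approximate a $w_y$ for which all the $y_e$ are irrational. The denominators of the unavoidable entries must then tend to infinity.

Concentration asks for less than density, since a maxent value might happen to be a fraction which is available anyway. To exclude this, call $K$ *incommensurate* if the following holds for every $w\in ME(K)$ and every missing entry $e=(i,\pi)$ with $\pi$ possible: neither $w(p_i\wedge\pi)$ nor $w(\neg p_i\wedge\pi)$ is an integer multiple of $1/B^2$, and nor is $w(p_i|\pi)$ if $e$ is unavoidable.

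Call $K$ *rigid* if every pair of adjacent entries of $\Gamma(K)$ is inseparable.

**Theorem 3** *Suppose that $K$ is incommensurate and $\chi\ge2$. For all sufficiently small $\varepsilon$, exact populations of the following sizes exist but none of them is within $\varepsilon$ of $ME(K)$:*

*(i) $N=B\ell$, where $\ell$ is any prime not dividing $B$;*

*(ii) if $K$ is rigid, $N=B\ell_1\cdots\ell_{\chi-1}$, where the $\ell_j$ are any distinct primes not dividing $B$.*

*Hence $U_\varepsilon(X)$ is unbounded, and it has exact order $F_\chi(X)$ if $\chi=2$ or $K$ is rigid.*

**Proof.** Exact populations exist because $w_z\in V_B$ for extreme $z$. The quantities in the definition of 'incommensurate' are continuous on $V(K)$, and $ME(K)$ is compact. So we may choose $\varepsilon$ such that they also avoid the multiples of $1/B^2$ at all $w\in V(K)$ within $\varepsilon$ of $ME(K)$. Suppose that $w_x\in V_N$ were such a function, with $x$ rational.

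In case (ii), for each unavoidable $e$ we have $q_e\mid B^2\ell_1\cdots\ell_{\chi-1}$ by Divisibility, while $q_e\nmid B^2$. Give $e$ a colour $j$ for which $\ell_j\mid q_e$. If $e,e'$ are adjacent then $q_eq_{e'}\mid BN$ by rigidity, and $\ell_j^2\nmid BN$, so they receive different colours. We have coloured $\Gamma(K)$ with $\chi-1$ colours, which is impossible.

In case (i) the same argument shows that $\ell\mid q_e$ for every unavoidable $e$. Since $\chi\ge2$, some possible atom $\alpha$ uses two such entries. They contribute at most $-2$ to $v_\ell(w_x(\alpha))$, whereas $v_\ell(c(\alpha))=0$ and $v_\ell(w_x(\alpha))\ge-1$. So $v_\ell(x_f(\alpha))>0$ for some $f=(i,\pi)\in M(\alpha)$. Taking the sign of $p_i$ which occurs in $\alpha$, the integer

$$Nw_x(\pm p_i\wedge\pi)=Nw_x(\pi)\cdot x_f(\alpha)$$

is divisible by $\ell$. Thus $w_x(\pm p_i\wedge\pi)$ is a multiple of $1/B$, contrary to the choice of $\varepsilon$.

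The last sentence of the theorem follows from Landau's theorem and Corollary 2. ■

So for an incommensurate network and small $\varepsilon$, all large multiples of $d$ are $\varepsilon$-good precisely when no possible atom uses two unavoidable entries.

Every graph $G$ on $\{1,\dots,m\}$ occurs as $\Gamma(K)$ for a rigid incommensurate $K$. For each non-adjacent pair $u<v$ take a root $t_{uv}$ of probability $1/2$. Let $p_u$ have as parents the roots whose index contains $u$, and let $\pi_u$ assert every $t_{uv}$ and deny every $t_{vu}$. Leave the entry $x_u=w(p_u|\pi_u)$ missing and give the other entries at $p_u$ the value $1/2$. Finally give $p_u$ a child $p'_u$ with $w(p'_u|p_u)=1/2$ and $w(p'_u|\neg p_u)=0$.

The probability of $\pi_u\wedge\pi_v$ does not depend on the completion, and for $u\neq v$ it is positive just when $u,v$ are adjacent. So $\Gamma(K)=G$ and $K$ is rigid. Writing $h(x)=-x\log x-(1-x)\log(1-x)$, the entropy is a constant plus

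$$\sum_uw(\pi_u)\bigl(h(x_u)+x_u\log2\bigr).$$

The maxent values are therefore all $2/3$. Since $B$ and the $1/w(\pi_u)$ are powers of $2$, $K$ is incommensurate.

A more everyday class of rigid networks arises when whole tables are missing. Suppose that at each vertex the entries are either all missing, or all known and strictly between $0$ and $1$. Let $r\ge1$ be the number of vertices of the first kind which have no parent of the first kind. Entries at the other vertices of the first kind are avoidable, because a parent can be made constant. On the other hand, under any completion, every assignment of truth values to the vertices of the second kind has positive probability. So the entries at our $r$ vertices are unavoidable, and any set of them with jointly consistent conditions is inseparable. Colouring the entries by their vertices, we see that $K$ is rigid, that $\chi=r$, and that there is an inseparable set of $r$ entries.

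In particular suppose that no values at all are known. Then $d=B=1$, $r$ is the number of roots, and the maxent solution is uniform, so $K$ is incommensurate. With one root all large sizes are good. With $r\ge2$ roots the number of exceptions has order $F_r(X)$ for small $\varepsilon$. Here we can also say what takes the place of maxent. Call a set of vertices a *$k$-cone* if it consists of at most $k$ roots together with all their descendants.

**Theorem 4** *Suppose that $K$ has no known entries, and fix $k\ge1$ and $\varepsilon$. Let $N$ be a product of $k$ sufficiently large primes. Then all but a proportion $\varepsilon$ of the exact populations of size $N$ are within $\varepsilon$ of a probability function which is uniform on the variables of some $k$-cone of maximum size, and makes all other variables constant.*

**Proof.** Let $a$ be the maximum size of a $k$-cone. For $w\in V_N$ let $A$ be the set of variables which are not constant under $w$. The restriction of $w$ to $A$ factorizes according to the subgraph induced on $A$. Apply Divisibility to that subgraph. The probabilities of its roots have denominators greater than $1$ whose product divides $N$, so it has at most $k$ roots. Hence $A$ is contained in a $k$-cone, and $E(w)\le|A|\log2\le a\log2$.

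Conversely, the subgraph induced on a $k$-cone of size $a$ has at most $k$ roots. Apply Theorem 1 to it and make the other variables constant. This shows that $E_N\to a\log2$ as the prime factors of $N$ grow. By Concentration almost all exact populations have entropy $a\log2-o(1)$. For these $|A|=a$, so $A$ is itself a $k$-cone of maximum size, and the restriction of $w$ to $A$ is nearly uniform. ■

For instance, take the complete inverted binary tree with $2^j$ roots and a large prime $N$. In a typical exact population only $j+1$ of the $2^{j+1}-1$ variables vary at all.

## Inverted trees

As in [12], an *inverted tree* is an acyclic graph in which each vertex has at most one child. For these we can allow any pattern of missing entries and drop the assumption of incommensurability.

Call $K'$ a *refinement* of $K$ if it is obtained by giving rational values to some of the missing entries, possibly none. Let $\kappa$ be the least value of $\chi(K')$ over the refinements for which

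$$V(K')\cap ME(K)\ne\emptyset\quad\text{and}\quad d(K')=d(K).\tag{7}$$

**Theorem 5** *Suppose that the graph of $K$ is an inverted tree.*

*(i) Any set of unavoidable entries at distinct vertices is inseparable. Hence $K$ is rigid, and $\chi$ is the number of vertices which carry an unavoidable entry, or $1$ if there are none.*

*(ii) For all sufficiently small $\varepsilon$, $U_\varepsilon(X)$ is bounded if $\kappa=1$, and has exact order $F_\kappa(X)$ if $\kappa\ge2$.*

**Proof.** For (i), let $S$ be such a set and $y$ a completion. By discarding entries we may assume that $0<y_e<1$ for all $e\in S$. Let $\sigma_i$ be the conjunction of the $\pi_e$ over those $e\in S$ which lie at $p_i$ or at its ancestors. We show by induction on $i$ that, for either sign,

$$w_y(\pm p_i)>0\ \Longrightarrow\ w_y(\pm p_i\wedge\sigma_i)>0.\tag{8}$$

Choose an entry $(i,\pi)$ such that $w_y(\pi)>0$ and $w_y(\pm p_i|\pi)>0$. One exists by the hypothesis of (8). If $S$ has an entry at $p_i$ then that entry qualifies, and we choose it.

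For each parent $p_j$, the literal of $p_j$ in $\pi$ has positive probability. By induction so does its conjunction with $\sigma_j$. Distinct parents, together with their ancestors, form disjoint and hence independent sets of variables. So the conjunction of $\pi$ with all these $\sigma_j$ has positive probability, and multiplying by $w_y(\pm p_i|\pi)$ gives (8).

Applying (8) to the childless vertices, whose ancestral sets are again independent, shows that $S$ is inseparable. Distinct entries at the same vertex are never adjacent, and the rest of (i) follows.

For the upper bound in (ii), take a refinement $K'$ satisfying (7) with $\chi(K')=\kappa$. Since $V(K')\subseteq V(K)$, Theorem 1 applied to $K'$ supplies members of $V_N$ close to $ME(K)$ whenever $d\mid N$ and $Q_\kappa(N)$ is large. Now count as in Corollary 2.

For the lower bound let $\kappa\ge2$. By Landau's theorem it is enough to show that $V_N$ stays a fixed distance away from $ME(K)$ when $N=d\ell_1\cdots\ell_{\kappa-1}$ and the $\ell_j$ are distinct and sufficiently large primes.

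Suppose not. Then there are such sizes $N_t$, in which the least $\ell_j$ tends to infinity, and rational completions $x^t\to x$ with $w_{x^t}\in V_{N_t}$ and $w_x\in ME(K)$. On passing to a subsequence, each coordinate of $x^t$ is either constant or has denominator tending to infinity. Let $K'$ be the refinement which fixes the constant coordinates, so that $w_x\in V(K')$.

Divisibility for $K$, applied to the extreme completions of $K'$, gives $d\mid d(K')$. Divisibility for $K'$ gives $d(K')\mid N_t$ for all $t$, and so $d(K')\mid d$. Thus $K'$ satisfies (7) and $\chi(K')\ge\kappa$.

By (i), $K'$ has an inseparable set of $\kappa$ entries. The product of their denominators in $x^t$ divides $B(K')\,d\,\ell_1\cdots\ell_{\kappa-1}$. For large $t$ each $\ell_j$ divides at most one of these $\kappa$ denominators, so one of them divides $B(K')\,d$. This is impossible, since they all tend to infinity. ■

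## The rate of concentration

For linear constraints the fluctuations about the maxent solution are on the scale $N^{-1/2}$, see [10]. We now show that exact independence can destroy this rate even for sizes at which concentration holds.

For a sequence $y=(y_1,y_2,\dots)$ of non-negative reals with sum $1$, let $\xi_r(y)$ be the supremum, over all partitions of the indices into $r$ classes, of the least class sum. We need Billingsley's theorem [2], see also [4]. Let $N$ be uniformly distributed on $\{2,\dots,X\}$, list its prime factors as $\ell_1\ge\ell_2\ge\cdots$, and pad the sequence $(\log\ell_j/\log N)_j$ with zeros. As $X\to\infty$ this sequence converges in distribution, in the product topology, to a random sequence $Y$ with sum $1$, the Poisson–Dirichlet sequence with parameter $1$.

**Theorem 6** *Suppose that the missing entries of $K$ are the probabilities of $r\ge2$ roots. Suppose also that at every global maximum of $\Phi(x)=E(w_x)$ all coordinates are irrational and the Hessian is non-singular. Then for all multiples $N$ of $d$ outside a set of density zero, exact populations of size $N$ exist, and for all but a proportion $1/(N+1)$ of them the distance $\Delta$ from $ME(K)$ satisfies*

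$$\frac1{Q_r(N)(\log N)^3}\le\Delta\le\frac{\log N}{Q_r(N)}.\tag{9}$$

*For $N$ uniformly distributed on the multiples of $d$ in $[2,X]$, the exponent $\log Q_r(N)/\log N$ converges in distribution to $\xi_r(Y)$.*

**Proof.** The missing entries form an inseparable set and $\chi=r$. The function $\Phi$ is $\sum_eh(x_e)$ plus a polynomial. By hypothesis it has finitely many global maxima, all interior, and $\max\Phi-\Phi(x)$ is bounded above and below by positive multiples of the squared distance from $x$ to the set of them. The map $x\mapsto w_x$ is Lipschitz, and so is its inverse because the $x_e$ are marginal probabilities.

Write $Q=Q_r(N)$, so that $Q\le\sqrt N$. By the proof of Corollary 2 the sizes with $Q<Bd$ have density zero, and we discard them. There are no avoidable entries, so in the proof of Theorem 1 we have $R_e=B$ and may take $\delta=Bd/Q$. Hence $E_N\ge\max\Phi-O(Q^{-2})$. By Concentration, all but a proportion $1/(N+1)$ of the exact populations have entropy at least $\max\Phi-O(Q^{-2}\log N)$. For these $\Delta=O(Q^{-1}\sqrt{\log N})$, which gives the upper bound in (9) for large $N$.

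For the lower bound put $\psi=(\log X)^{-2}$, and let $\theta$ be a coordinate of one of the maxima. Call a fraction $a/q$ in lowest terms *close* if $|\theta-a/q|<\psi/q$. Since $\theta$ is irrational, the least denominator $q_0$ of a close fraction tends to infinity with $X$.

The close fractions with $H\le q<2H$ lie in an interval of length $2\psi/H$ and are at least $1/(4H^2)$ apart. So there are at most $1+8\psi H$ of them. Summing over $H=2^jq_0\le X$, the number of $N\le X$ which are divisible by the denominator of a close fraction is at most

$$X\left(\frac2{q_0}+8\psi(1+\log_2X)\right)=o(X).$$

Discard these sizes for each of the finitely many $\theta$, and also the sizes below $\sqrt X$.

Let $N\le X$ be a remaining size and $w_x\in V_N$. By (6) some $x_e$ has denominator $q_e\le BQ$, and $q_e\mid N$ because $x_e$ is a frequency. So $x$ differs from every maximum, in that coordinate, by at least

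$$\frac{\psi}{BQ}\ge\frac1{4BQ(\log N)^2}.$$

This gives the lower bound in (9) for large $X$.

Finally, $\log Q_r(N)/\log N$ is the value of $\xi_r$ at the sequence in Billingsley's theorem. The function $\xi_r$ is Lipschitz for the norm $\sum_j|y_j|$, and on non-negative sequences with sum $1$ this norm induces the product topology. The limit law follows, since $Q_r(N)\le Q_r(dN)\le d\,Q_r(N)$ shows that restricting to multiples of $d$ makes no difference. ■

Notice that $\xi_r(Y)\le1-Y_1$, and that $Y_1>1-\eta$ has probability $-\log(1-\eta)>0$ for $0<\eta\le1/2$. So under these hypotheses there is no $\eta>0$ for which the typical error is $O(N^{-\eta})$ for almost all multiples $N$ of $d$.

To finish we check that Paris's counter example to uniqueness in [12] satisfies the hypotheses. There the roots $p_1,p_2$ have missing probabilities and $p_3$ is their exclusive or. Below $p_3$ is a chain of $m$ further vertices with $w(p_{i+1}|p_i)=\beta=k/(k+1)$ and $w(p_{i+1}|\neg p_i)=0$, where $k$ is a positive integer. Put $x_1=(1+s)/2$ and $x_2=(1-t)/2$. Then

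$$\Phi=h\!\left(\frac{1+s}2\right)+h\!\left(\frac{1+t}2\right)+\frac\gamma2(1+st),\qquad\gamma=(1-\beta^m)\log\frac{(k+1)^{k+1}}{k^k}.$$

For the large $k$ and $m$ of that example we have $\gamma>2$ and $m\ge2$, which is all we need.

Since $2st=s^2+t^2-(s-t)^2$, the maxima are at $s=t=\pm s_0$, where $s_0$ is the positive solution of $\operatorname{artanh}s=\gamma s/2$. The Hessian there has diagonal entries $-1/(1-s_0^2)$ and off-diagonal entries $\gamma/2$. It is non-singular because the strict convexity of $\operatorname{artanh}$ on $(0,1)$ gives $1/(1-s_0^2)>\gamma/2$.

Suppose that $(1+s_0)/2=a/q$ in lowest terms. Then

$$\frac a{q-a}=\left(\frac{(k+1)^{k+1}}{k^k}\right)^{u},\qquad u=(1-\beta^m)\frac{2a-q}q>0.$$

Let $\ell$ be a prime factor of $k+1$ and put $v=v_\ell(k+1)$. The exponent of $\ell$ on the left is $u(k+1)v$, which must therefore be a positive integer. So $\ell\mid a$ and $\ell\nmid q$, whence $v_\ell(u)=-mv$. But then

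$$v_\ell\bigl(u(k+1)v\bigr)=(1-m)v+v_\ell(v)<0,$$

a contradiction. Thus $s_0$ is irrational.

The completion $x_1=x_2=0$ shows that $d=1$. So in this example almost all sizes are good and the rate is given by (9) with $r=2$. By Theorem 3 the number of exceptions up to $X$ has order $X/\log X$ for small $\varepsilon$.

## Conclusion

We have shown that, for two-valued causal networks with rational known values, the counting argument for maxent can do without a tolerance for almost all feasible population sizes. For incommensurate networks it can do so for all large multiples of $d$ precisely when $\chi=1$. At the exceptional sizes it may recommend something quite different, as Theorem 4 shows, and at the others it may converge very slowly. To that extent Paris's misgivings about the role of the approximation are borne out.

We have found the exact order of the number of exceptions for all inverted trees, and for incommensurate networks which are rigid or have $\chi\le2$. We have not found it in general, and outside the rigid case $\chi$ factors are not always needed.

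For example, let $p_1$ have children $p_2,p_3$, and let $p_4$ be a child of $p_3$. Suppose that $w(p_1)=w(p_2|\neg p_1)=w(p_4|p_3)=1/2$ and $w(p_3|\neg p_1)=0$, with the other three entries missing. Then $\Gamma(K)$ is a triangle. Nevertheless we obtain a member of $V_{4mm'}$ whenever $w(p_2|p_1)$ and $w(p_4|\neg p_3)$ are multiples of $1/m$ and $w(\neg p_3|p_1)$ is a multiple of $m/m'$. So two factors suffice for density provided that $m$ and $m'/m$ are both large. A complete answer would therefore have to take account of the relative sizes of the factors of $N$ as well as their number.
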